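\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}{Result}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Faster q-means: dimension-free iterations and arbitrary cluster sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $q$-means algorithm of Kerenidis, Landman, Luongo and Prakash simulates
$\delta$-$k$-means on $N$ points of $\RR^d$ of squared norm at most $\eta$ stored in QRAM.
It requires clusters of size $\Omega(N/k)$, and its time bound is at least
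$k^2d\eta^2/\delta^3$ per iteration. In the same model and under the same assumption, we
perform $t$ iterations and output the final centroids in total time
$\Ot(t\,k^{1.5}\eta^2/\delta^3+kd\sqrt\eta/\delta)$. The cost of an iteration is thus
polylogarithmic in both $N$ and $d$. The second term is paid once and is optimal.
We also remove the assumption: for clusters $C_1,\dots,C_k$ of arbitrary and unknown sizes,
the factor $k^{1.5}$ becomes $K\sqrt k$, where $K^2=\sum_jN/(|C_j|+1)$.
A second update rule is faster in low dimension. We prove a lower bound which shows that
our time for one iteration with explicit output is optimal in $d$, $K$ and the precision
parameters jointly, up to a factor $\Ot(\sqrt k)$. For exact cluster assignments it
determines the quantum query complexity up to logarithmic factors.
\end{abstract}

\section{Introduction}

An iteration of the $k$-means algorithm compares every data point with every centroid,
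which is expensive on large datasets. Kerenidis, Landman, Luongo and Prakash \cite{KLLP}
showed that a quantum computer with QRAM access to the data can perform a noisy iteration
in time polylogarithmic in the number of points. For a data matrix $V\in\RR^{N\times d}$
with rows satisfying $1\le\norm{v_i}^2\le\eta$, their main theorem \cite[Theorem 5.1]{KLLP}
bounds the time per iteration by
\begin{equation}\label{eq:old}
\Ot\Big(kd\frac{\eta}{\delta^2}\kappa(V)\big(\mu(V)+k\frac\eta\delta\big)
+k^2\frac{\eta^{1.5}}{\delta^2}\kappa(V)\mu(V)\Big).
\end{equation}
Here $\delta$ is the noise level, $\kappa(V)$ is the condition number and $\mu(V)$ is a
normalization factor from quantum linear algebra. All clusters are assumed to contain
$\Omega(N/k)$ points.

We address three questions about this bound. Must every iteration pay for the dimension?
What is the true cost of small clusters? How far can the dependence on the precision be
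reduced? To compare with later work we separate the error $\eps$ in the centroids from the
error $\tau$ in the squared distances, and we write throughout
\[
R=\frac{\sqrt\eta}{\eps},\qquad S=\frac{\eta}{\tau},\qquad
\Lambda=\min\{R^2,\sqrt d\,R\}.
\]
In the setting of \cite{KLLP}, both $\eps$ and $\tau$ are of order $\delta$.

\subsection{Related work}

The closest work is that of Cornelissen, Doriguello, Luongo and Tang \cite{CDLT}, who
eliminated $\kappa(V)$ and $\mu(V)$ by using multivariate mean estimation.
Table~\ref{tab} gives their bounds in the worst case over data of squared norm at most
$\eta$. Their own statements use finer matrix norms, which can be smaller on special inputs
such as sparse data. They also gave classical sampling algorithms. For computing the means
of a given partition, they proved lower bounds of $\Omega(kdR)$ quantum queries and
$\Omega(kdR^2)$ classical queries when $N$ is large. This left a gap in both $k$ and $d$.

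Chen et al.\ \cite{Chen} replaced $\eta$ by the within-cluster variance $\phi$, and allowed
unequal clusters through the parameter $k_C=N/\min_j|C_j|$. For small $\eps$ their quantum
algorithm makes $\Ot(k^{1.5}k_C\sqrt{d\phi}/\eps)$ queries, each returning a whole vector.
Quantum algorithms for approximating the $k$-means objective, which is a different task,
appear in \cite{Jaiswal,Xue}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
 & Queries & Time\\ \hline
\cite{CDLT}, $\tau=0$ & $k^{1.5}d(\sqrt k+\sqrt d)R$ & $k^2d(\sqrt k+\sqrt d)R$\\
\cite{CDLT}, $\tau>0$ & $k^{1.5}(\sqrt k+d)RS$ & $(\sqrt k+d)R\,(k^{1.5}S+k^2d)$\\
Lower bound of \cite{CDLT} & $kdR$ & \\ \hline
Theorem \ref{thm:run}, before the final readout & $k^{1.5}R^2S$ & $k^{1.5}R^2S$\\
Theorem \ref{thm:one} & $kdR+k\Lambda\min\{\sqrt kS,d\}$ & $kdR+k^{1.5}\Lambda\min\{S,d\}$\\
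Lower bound, Theorem \ref{thm:lower} & $kdR+k\Lambda\min\{S,d\}$ & \\ \hline
\end{tabular}
\caption{Cost of one iteration for clusters of size $\Omega(N/k)$, omitting logarithms.
The lower bounds are for explicit output. When $d<R^2$, the time bound of
Theorem~\ref{thm:one} uses random access gates.}
\label{tab}
\end{table}

We use several known ideas. Lloyd, Mohseni and Rebentrost \cite{LMR} estimate the distance
to the mean of a set without computing that mean, and Jourdan and Schwartzman \cite{JS}
keep implicit centroids in classical mini-batch kernel $k$-means. Quantum search for the
nearest centroid appears in \cite{WKS,CDLT}. Treating frequent labels first and amplifying
the remaining ones is similar to the multidimensional counting of \cite{Xue}. Our second
update rule uses Jordan's gradient algorithm \cite{Jordan} to estimate many means at once,
as in \cite{vA,CHJ}, and recenters the points as in \cite{Chen}. It evaluates the phase by
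quantum multilevel Monte Carlo \cite{An}, in the nested form of Blanchet, Hamoudi, Szegedy
and Wang \cite{BHSW}. Our rounding argument follows Beck and Fiala \cite{BF}, with top
singular directions held fixed as in \cite{Larsen}. The lower bound uses the adversary
method of Ambainis \cite{Amb}.

\subsection{The $k$-means algorithm}

Given points $v_1,\dots,v_N$ and centroids $c_1,\dots,c_k$ in $\RR^d$, an iteration of
$k$-means labels each point with a nearest centroid. A labeling $\ell:[N]\to[k]$ defines
clusters $C_j=\ell^{-1}(j)$, and each centroid is then replaced by the mean of its cluster.
By convention, the mean of an empty cluster is its old centroid. We assume that $N\ge k$
and that the points and the input centroids have squared norm at most $\eta$.

\subsection{$\delta$-$k$-means}

Let $0<\eps\le\sqrt\eta$ and $0\le\tau\le\eta$, with $S=\infty$ when $\tau=0$. A label $j$
is \emph{admissible} for the point $i$ if
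\[
\norm{v_i-c_j}^2\le\min_{j'}\norm{v_i-c_{j'}}^2+\tau .
\]
An iteration of $(\eps,\tau)$-$k$-means chooses an admissible label for every point and
returns $k$ vectors, each within distance $\eps$ of the mean of the corresponding cluster.
For $\tau=\delta$ and $\eps=\delta/3$ this is an iteration of the $\delta$-$k$-means
algorithm of \cite{KLLP}. Whenever we use $\delta$, we assume $\eta\ge1$ and
$\delta\le\sqrt\eta$.

\subsection{Our results}

The cluster sizes enter our bounds through one parameter, the \emph{imbalance} $K$. It is
the largest value of $(\sum_jN/(|C_j|+1))^{1/2}$ over admissible labelings. If all clusters
have size $\Omega(N/k)$, then $K=O(k)$. On every input $K\le\sqrt{kN}$. Our algorithms do
not need to know $K$.

\begin{result}
For any dataset stored in QRAM, one can output with high probability centroids consistent
with $t$ iterations of $\delta$-$k$-means in total time
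\[
\Ot\Big(t\,K\sqrt k\,\frac{\eta^2}{\delta^3}+kd\,\frac{\sqrt\eta}{\delta}\Big),
\]
where $K$ is the largest imbalance met during the run.
\end{result}

The bound \eqref{eq:old} is at least $k^2d\eta^2/\delta^3$, and so is its refinement for
well-clusterable data \cite[Theorem 5.2]{KLLP}. Under the assumptions of that paper we
therefore save a factor of at least $d\sqrt k$ in each iteration. The cost of writing down
the centroids is paid only at the end.

The next result concerns a single iteration with explicit output, and includes exact
assignments.

\begin{result}
One iteration of $(\eps,\tau)$-$k$-means can be performed with high probability in time
$\Ot(kdR+K\sqrt k\,\Lambda\min\{S,d\})$, using random access gates when $d<R^2$.
It can be performed with $\Ot(kdR+K\Lambda\min\{\sqrt kS,d\})$ queries to the data.
\end{result}

\begin{result}
For $k\ge2$, $d\ge C\log k$, $K\ge2k$, and $R$ and $S$ above absolute constants, one
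iteration with explicit output requires $\Omega(kdR+K\Lambda\min\{S,d\})$ quantum queries.
\end{result}

For exact assignments the query complexity is therefore
$\widetilde\Theta(Kd\min\{R^2,\sqrt dR\})$. In particular, the factor $d^{1.5}$ in
\cite{CDLT} is necessary at high precision, while the correct dependence on the number of
balanced clusters is linear. Since $K\le\sqrt{k\,k_C}$, our dependence on the smallest
cluster is also quadratically better than that of \cite{Chen}.

We do not close the factor $\sqrt k$ between the time bound and the lower bound. As in
\cite{KLLP,CDLT}, our guarantees concern the simulation of the iterations, and not their
number or the quality of the final clustering.

\section{Quantum preliminaries}\label{sec:prelim}

Numbers are stored in fixed-point format. The notation $\Ot$ hides factors polynomial in
the word length and polylogarithmic in $N,d,k,R,t$, in $S$ when it is finite, and in the
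inverse of the failure probability. As usual we treat rotations and square roots as exact.
Measurements inside subroutines are deferred, and a call to a circuit may be controlled or
inverted.

A QRAM is a classically writable memory that can be read in superposition in
polylogarithmic time. As in \cite{KLLP}, the matrix $V$ is stored in the following
structure.

\begin{theorem}[QRAM data structure \cite{KP}]\label{thm:qram}
There is a data structure, consisting of the entries of $V$ and partial sums of their
squares, which supports reading $v_{il}$ and $\norm{v_i}$ and the map
$\ket i\ket0\mapsto\ket i\sum_l(v_{il}/\norm{v_i})\ket l$ in time $\Ot(1)$.
A row can be added in time $\Ot(d)$.
\end{theorem}

A \emph{query} reads a cell of this structure, in superposition. A \emph{row query} is the
stronger operation that returns all $d$ entries of a row. A \emph{random access gate}
\cite{AmbED} swaps a qubit with an addressed qubit of a quantum register and is charged
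$\Ot(1)$ time. These gates are an additional resource, used only for the time bound of
Lemma~\ref{lem:grad}.

\begin{theorem}[Standard subroutines]\label{thm:tools}
Let $A$ be a circuit that accepts with probability $a$.
\begin{enumerate}
\item \emph{(Amplitude estimation \cite{BHMT}.)} With $O(Q\log(1/\beta))$ calls to $A$ one
obtains $\tilde a$ such that $|\tilde a-a|\le2\pi\sqrt a/Q+\pi^2/Q^2$ with probability
$1-\beta$.
\item \emph{(Amplification \cite{YLC}.)} Given $a_0$, there is a circuit with
$O(a_0^{-1/2}\log(1/\beta))$ calls to $A$ whose output lies in the span of the accepting and
rejecting parts of $A\ket0$. If $a\ge a_0$, the output is within $\beta$ of the normalized
accepting part, up to a phase.
\item \emph{(Phase estimation \cite{BHMT}.)} Measuring
$M^{-1/2}\sum_{y=0}^{M-1}e^{2\pi\mathrm i\theta y/M}\ket y$ in the Fourier basis gives an
integer within $4$ of $\theta$ modulo $M$ with probability at least $5/6$.
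\item \emph{(Minimum finding \cite{DH}.)} The position of the least of $k$ values can be
found with probability $1-\beta$ using $O(\sqrt k\log(1/\beta))$ evaluations.
\end{enumerate}
\end{theorem}

\begin{theorem}[Vector Bernstein inequality \cite{Pinelis}]\label{thm:bern}
Let $\xi_i$ be independent mean-zero vectors in a Euclidean space, with $\norm{\xi_i}\le1$
and $\sum_i\E\norm{\xi_i}^2\le w$. Then
$\Pr[\norm{\sum_i\xi_i}\ge x]\le2\exp\big(-x^2/(2w+2x/3)\big)$.
\end{theorem}

We will nest subroutines, and the next claim lets us disregard their failures.

\begin{claim}\label{clm:ideal}
Suppose that a circuit $A$, controlled on a read-only input, produces a bad outcome with
probability at most $\beta$ on each input. Then there is a unitary $A'$ of the same form,
with $\norm{A-A'}\le\sqrt{2\beta}$, whose outcome is distributed as that of $A$ conditioned
on not being bad.
\end{claim}
\begin{proof}
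For each input, follow $A$ by the plane rotation that takes $A\ket0$ to its normalized good
part. Its angle $\theta$ satisfies $\sin^2\theta\le\beta$, so its distance from the
identity is $2\sin(\theta/2)\le\sqrt{2\beta}$.
\end{proof}

Replacing $q$ calls to $A$ by calls to $A'$ changes the output distribution of an algorithm
by at most $q\sqrt{2\beta}$. The same reasoning applies to the error in
Theorem~\ref{thm:tools}(2). All our costs are polylogarithmic in $1/\beta$, and $q$ is
polynomial in the parameters. We therefore make these replacements from the innermost
subroutine outwards, and analyze subroutines that \emph{always} meet their guarantees.
Their outputs may still be random.

The following consequences of amplitude estimation are known, see
\cite{BHMT,Montanaro,KO}. We include the short proofs.

\begin{lemma}[Mean estimation]\label{lem:mean}\leavevmode
\begin{enumerate}
\item If a circuit outputs a fixed-point number $Y$, then for any $T\ge1$ one can estimate
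$\E Y$ within $\sqrt{\E Y^2}/T$ using $\Ot(T)$ calls. No bound on $\E Y^2$ is needed.
\item If a circuit accepts with probability $a$, then given $a_0$ and using
$\Ot(\max\{a,a_0\}^{-1/2})$ calls, one can either correctly report that $a<a_0$ or return
$\hat a\in[3a/4,5a/4]$. In the second case $a=\Omega(a_0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If $Y$ has $b$ bits, then it is a sum of $2b$ terms $\pm2^hy$, where $y$ indicates that
$Y$ has the given sign and that bit $h$ of $|Y|$ is set. The mean $a=\E y$ satisfies
$2^h\sqrt a\le\sqrt{\E Y^2}$. Estimate $a$ by Theorem~\ref{thm:tools}(1). Replace the
estimate by $0$ if it is at most $4\pi^2/Q^2$, and otherwise round it to within $1/Q^2$.
If $\sqrt a\le\pi/Q$, the result is $0$ and the error is $a\le\pi\sqrt a/Q$. If
$\sqrt a>\pi/Q$, the error is at most $(3\pi+4\pi+1)\sqrt a/Q\le23\sqrt a/Q$. Take
$Q=\lceil46bT\rceil$ and add the $2b$ terms.

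(2) Try $Q=1,2,4,\dots$ and return $\tilde a$ as soon as $\tilde a\ge1000/Q^2$. Since
$\tilde a\le(\sqrt a+\pi/Q)^2$, this forces $\sqrt a\ge28/Q$, and hence
$|\tilde a-a|\le a/4$. Conversely, the test succeeds when $\sqrt a\ge40/Q$. So if it fails
for the first $Q\ge40/\sqrt{a_0}$, we may report $a<a_0$.
\end{proof}

\section{Modelling noisy labels and unbalanced clusters}

A quantum routine that compares estimated distances can give the same point different
labels in different calls. In \cite[Section 4.5]{KLLP} this is addressed by a proof sketch
based on consistent phase estimation. We instead allow the labels to be random, and show
that the outcome is still consistent with a single admissible labeling.

\begin{definition}[Labeler]
A \emph{labeler} is a circuit which on input $i$ outputs a label $j$ with some probability
$P_{ij}$, where $P_{ij}=0$ unless $j$ is admissible for $i$. The \emph{weight} and, when the
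weight is positive, the \emph{fractional mean} of cluster $j$ are
\[
w_j=\sum_iP_{ij},\qquad \mu_j=\frac1{w_j}\sum_iP_{ij}v_i .
\]
For $U\subseteq[k]$ we put $w(U)=\sum_{j\in U}w_j$.
\end{definition}

Our algorithms use the imbalance only through the following inequality.

\begin{claim}\label{clm:K}
For every labeler and every nonempty $U\subseteq[k]$, we have
$|U|\sqrt{N/(w(U)+|U|)}\le K$. In particular $k\le\sqrt2K$.
\end{claim}
\begin{proof}
Draw the labels independently according to $P$. The labeling is admissible and
$\E|C_j|=w_j$, so Jensen's inequality gives $\sum_jN/(w_j+1)\le K^2$. By Cauchy--Schwarz,
$|U|^2\le(w(U)+|U|)\sum_{j\in U}1/(w_j+1)$. For the last statement take $U=[k]$.
\end{proof}

Next we round a fractional assignment with an error in each cluster that depends neither on
$N$ nor on $k$. Rounding is used only in the analysis.

\begin{claim}\label{clm:BF}
Let $P\in[0,1]^{N\times k}$ have unit row sums, and let $z_{ij}\in\RR^{d'}$ have norm at
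most $1$. There is $Y\in\{0,1\}^{N\times k}$ with unit row sums, equal to $P$ wherever
$P_{ij}\in\{0,1\}$, such that $\norm{\sum_i(Y_{ij}-P_{ij})z_{ij}}\le14\sqrt{d'}$ for all $j$.
\end{claim}
\begin{proof}
Start from $Y=P$, and call an entry floating if it lies in $(0,1)$. We change only floating
entries and we preserve the row sums.

Each column goes through its own sequence of phases. Suppose column $j$ has $m\ge1$ floating
entries when a phase starts, and let $Z$ be the $d'\times m$ matrix of the corresponding
vectors $z_{ij}$. During the phase, we require every change of these $m$ entries to be
orthogonal to the top $\lfloor m/4\rfloor$ right singular vectors of $Z$. The phase ends as
soon as at most $m/2$ of the entries are floating.

Suppose that $f>0$ entries are floating, $f_j$ of them in column $j$. A column with $f_j>0$
imposes $\lfloor m/4\rfloor<f_j/2$ homogeneous linear constraints. A row with a floating
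entry has at least two of them, so the rows impose at most $f/2$ constraints. The total is
less than $f$, so some nonzero direction is allowed. We move along it until another entry
reaches $0$ or $1$. The process therefore ends with an integral matrix.

In one phase, the total change of the $m$ entries has norm at most $\sqrt m$. Since
$\norm Z_F^2\le m$, singular value number $\lfloor m/4\rfloor+1$ of $Z$ is at most $2$, and
it is $0$ when $m\ge4d'$. The phase thus contributes an error of at most $2\sqrt m$, and no
error if $m\ge4d'$. As $m$ at least halves from one phase to the next, the total is at most
$4\sqrt{d'}/(1-2^{-1/2})\le14\sqrt{d'}$.
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
Let $n_*=\min\{1200R^2\ln(4k),\,480\sqrt dR\}$. For every labeler there is a labeling $\ell$
with $P_{i\ell(i)}>0$ for all $i$, such that each cluster with $w_j\ge n_*$ is nonempty and
has mean within $\eps/4$ of $\mu_j$.
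\end{lemma}
\begin{proof}
We may ignore clusters of weight zero. Put
$z_{ij}=\frac1{\sqrt2}\big(\frac{v_i-\mu_j}{2\sqrt\eta},1\big)\in\RR^{d+1}$, which has norm
at most $1$. For a labeling with indicator matrix $Y$, let
$e_j=\norm{\sum_i(Y_{ij}-P_{ij})z_{ij}}$. Since $\sum_iP_{ij}(v_i-\mu_j)=0$, we have
\[
|C_j|\ge w_j-\sqrt2e_j,\qquad
\Big\lVert\sum_{i\in C_j}(v_i-\mu_j)\Big\rVert\le2\sqrt{2\eta}\,e_j .
\]
If $e_j\le w_j/(24R)$, then $|C_j|\ge w_j/2$, and the mean of $C_j$ is within
$4\sqrt{2\eta}\,e_j/w_j\le\eps/4$ of $\mu_j$. It remains to achieve this bound on $e_j$ for
all $j$ with $w_j\ge n_*$.

If $n_*=480\sqrt dR$, Claim~\ref{clm:BF} gives $e_j\le20\sqrt d\le w_j/(24R)$. Otherwise
draw the labels independently according to $P$. By Theorem~\ref{thm:bern}, the bound fails
for a given $j$ with probability at most $2\exp(-w_j/(1200R^2))\le1/(2k)$. Hence some outcome
works for all these $j$.
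\end{proof}

\section{The algorithm}

Algorithm~\ref{alg} holds a centroid either as an explicit vector or \emph{implicitly}, as
a list $A_j$ of row indices in QRAM with $c_j=|A_j|^{-1}\sum_{a\in A_j}v_a$. An explicit
centroid can be made implicit in time $\Ot(d)$, by storing it as an auxiliary row and using
a list of length one. Steps 1, 2 and 3a take implicit centroids to implicit centroids
without ever processing $d$ coordinates one by one.

\begin{algorithm}[ht]
\caption{$q$-means with layered updates.}\label{alg}
\textbf{Input:} $V$ in QRAM, initial centroids, errors $\eps,\tau$, number of iterations $t$.\\
\textbf{Output:} centroids consistent with $t$ iterations of $(\eps,\tau)$-$k$-means.
\smallskip

Repeat Steps 1--3 for $t$ iterations, then perform Step 4.
\begin{description}
\item[Step 1: Cluster assignment.] Build a labeler for the current centroids
(Lemma~\ref{lem:label}).
\item[Step 2: Layering.] List the points of the small clusters, and split the other clusters
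into $O(\log N)$ layers, each with its own sampler (Lemma~\ref{lem:layers}).
\item[Step 3: Centroid update.] A small cluster is represented by its list of points, or
keeps its centroid if it is empty. For the layers, use one of two rules.\\
\textbf{3a.} Draw a list of $\Ot(R^2)$ points from each cluster (Lemma~\ref{lem:sample}).\\
\textbf{3b.} Estimate all the means of a layer by phase estimation (Lemma~\ref{lem:phase}).
\item[Step 4: Centroid readout.] Convert the lists into vectors (Lemma~\ref{lem:read}).
With the exact labeler, do this after every iteration.
\end{description}
\end{algorithm}

\subsection{Step 1: Cluster assignment}

\begin{lemma}[Labelers]\label{lem:label}
For implicit centroids and $\tau>0$, there is a labeler with time $\Ot(\sqrt kS)$. For
explicit centroids there is an \emph{exact labeler}, which returns a nearest centroid in
time $\Ot(\sqrt kd)$ using $O(d)$ queries or $O(1)$ row queries.
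\end{lemma}
\begin{proof}
Fix $i$ and put $D_j=\norm{c_j}^2-2\ip{v_i}{c_j}\in[-3\eta,3\eta]$. This differs from
$\norm{v_i-c_j}^2$ by a term that does not depend on $j$. The exact labeler reads $v_i$ once
and applies minimum finding to the $D_j$, each computed in time $\Ot(d)$.

Now let the centroids be implicit. Given two rows, the Hadamard test
\cite[Lemma 4.2]{KLLP} yields in time $\Ot(1)$ a sign whose mean is the inner product of the
normalized rows. Multiplying by the two norms gives a number in $[-\eta,\eta]$ whose mean is
the inner product of the rows. Applied to $v_i$ and a uniform element of $A_j$, this has
mean $\ip{v_i}{c_j}$. Applied to two independent uniform elements of $A_j$, it has mean
$\norm{c_j}^2$. By Lemma~\ref{lem:mean}(1) with $T=16S$, we obtain $\tilde D_j$ with
$|\tilde D_j-D_j|\le\tau/4$ in time $\Ot(S)$.

We perform a binary search that maintains numbers $\theta_-<\theta_+$ and an index $j^*$
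with
\[
\min_jD_j\ge\theta_--\tau/4,\qquad D_{j^*}\le\theta_++\tau/4 .
\]
Initially $\theta_\pm=\pm3\eta$ and $j^*=1$. Let $\theta$ be the midpoint. Consider the
circuit that picks $j$ uniformly and accepts if $\tilde D_j\le\theta$, and amplify it with
$a_0=1/k$. If we observe an accepted $j$, we set $\theta_+=\theta$ and $j^*=j$. Otherwise we
set $\theta_-=\theta$. This preserves the invariant, because any $j$ with
$D_j<\theta-\tau/4$ would make the acceptance probability at least $1/k$. After
$O(\log(2S))$ rounds we have $\theta_+-\theta_-\le\tau/2$, and then
$D_{j^*}\le\min_jD_j+\tau$.
\end{proof}

\subsection{Step 2: Layering}

For $J\subseteq[k]$, a \emph{sampler for $J$} is a circuit that outputs a pair $(i,j)$ with
$j\in J$ with probability $P_{ij}/w(J)$. We say that $J$ is a \emph{layer of width $u$} if
$|J|\le u$ and
\[
p_j:=\frac{w_j}{w(J)}\ge\frac1{48u}\qquad\text{for all }j\in J .
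\]
The number of samples needed to update a layer will be proportional to $u$. The next lemma
provides samplers whose cost is proportional to $K/u$. It also makes the labels of very
small clusters deterministic, since Lemma~\ref{lem:round} says nothing about such clusters.

\begin{lemma}[Layering]\label{lem:layers}
Let a labeler and a number $n_0\ge3\ln(2k/\beta)$ be given, where $\beta\le1/2$. With
probability $1-O(\beta)$, using $\Ot(Kn_0)$ calls and $\Ot(Kn_0)$ additional time, one can
construct a new labeler $P'$ and a partition of $[k]$ into a set $U$ and at most $\log_2N$
further sets, such that the following hold for $P'$.
\begin{enumerate}
\item For $j\in U$, every $P'_{ij}$ is $0$ or $1$, and the list of those $i$ with
$P'_{ij}=1$ is known.
\item Each further set $J$ is a layer of some known width $u\le k$, and its clusters have
weight at least $n_0$. It has a sampler that makes $\Ot(K/u)$ calls to the original labeler.
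\end{enumerate}
\end{lemma}
\begin{proof}
In this proof $w$ refers to the original labeler and $w'$ to the new one.

\emph{Finding the layers.} Start with $U=[k]$, and repeat the following while $U$ is
nonempty. Consider the circuit that labels a uniform point and accepts if the label is in
$U$. It accepts with probability $w(U)/N$. Lemma~\ref{lem:mean}(2) with $a_0=1/(2N)$ either
reports $w(U)<1/2$ or gives $\hat w\in[\frac34w(U),\frac54w(U)]$. We leave the loop in the
first case, and also if $\hat w<40n_0|U|$.

Otherwise put $u=|U|$, so that $w(U)\ge32n_0u$. By amplification, a sample conditioned on
its label being in $U$ costs $\Ot(\sqrt{N/w(U)})$ calls. This is $\Ot(K/u)$ by
Claim~\ref{clm:K}, and the estimate $\hat w$ had the same cost. Draw $\Ot(u)$ such samples,
and let $J$ be the set of labels of empirical frequency at least $1/(4u)$. By the Chernoff
bound, with high probability
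\begin{equation}\label{eq:layer}
w_j\ge\frac{w(U)}{8u}\ge4n_0\quad(j\in J),\qquad
w_j\le\frac{w(U)}{2u}\quad(j\in U\setminus J).
\end{equation}
In particular $w(J)\ge w(U)/2$. Record $(J,u,\hat w)$ and replace $U$ by $U\setminus J$.
The weight of $U$ at least halves in each round. So there are at most $\log_2N$ such rounds,
and each makes $\Ot(K)$ calls.

\emph{The small clusters.} Let $U$ now be the final set, and put
$q_i=\sum_{j\in U}P_{ij}$. We find a set $B$ that contains every $i$ with $q_i\ge1/2$. If
$U$ is empty or $w(U)<1/2$ was reported, we take $B=\emptyset$. Otherwise let $B$ consist of
the points seen in $\lceil4\hat w\ln(N/\beta)\rceil$ samples conditioned on $U$. Each sample
equals a given $i$ with $q_i\ge1/2$ with probability at least $1/(2w(U))$, so $B$ is as
required with probability $1-\beta$.

If $U$ is nonempty, then $w(U)=O(n_0|U|)$. The last estimate and the construction of $B$
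therefore take $\Ot(\sqrt{Nn_0|U|})$ calls. Claim~\ref{clm:K} gives
$\sqrt{N|U|}=O(K\sqrt{n_0})$, so this is $\Ot(Kn_0)$. Also $|B|=\Ot(kn_0)$.

\emph{The new labeler.} Run the original labeler afresh on each $i\in B$, and store the
answers in a sorted table in QRAM. On $i\in B$, the new labeler returns the stored answer.
On $i\notin B$, it runs the original labeler $\Ot(1)$ times and returns the first label
outside $U$. As $q_i<1/2$, Claim~\ref{clm:ideal} lets us assume that there is one. Thus for
$i\notin B$ we have $P'_{ij}=0$ if $j\in U$, and
$P'_{ij}=P_{ij}/(1-q_i)\in[P_{ij},2P_{ij}]$ otherwise. This proves (1).

Fix $j\notin U$. Given $B$, the number of stored answers equal to $j$ is a sum of
independent indicators with mean $\sum_{i\in B}P_{ij}\le w_j$. It is within $w_j/2$ of its
mean except with probability $2e^{-w_j/12}\le\beta/k$. Hence $w_j/2\le w'_j\le3w_j$. For a
recorded triple $(J,u,\hat w)$ and $j\in J$, the bounds \eqref{eq:layer} now give
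\[
w'_j\ge n_0,\qquad \frac{w'_j}{w'(J)}\ge\frac1{48u},\qquad w'(J)\ge\frac{\hat w}5 .
\]
Amplifying the event that the new label lies in $J$, with $a_0=\hat w/(5N)$, gives a sampler
with $\Ot(K/u)$ calls. This proves (2).
\end{proof}

From now on, weights and fractional means refer to the new labeler.

\subsection{Step 3: Centroid update}

The first rule produces implicit centroids.

\begin{lemma}[Update by sampling]\label{lem:sample}
For a layer $J$ of width $u$, one can produce with high probability lists $A_j$, $j\in J$,
of length $\Ot(R^2)$ and with means within $\eps/4$ of $\mu_j$. This takes $\Ot(uR^2)$
sampler calls and $\Ot(uR^2)$ additional time.
\end{lemma}
\begin{proof}
Let $n=\lceil140R^2\ln(3k/\beta)\rceil$. Draw $96un$ samples, and let $A_j$ consist of the
first $n$ points drawn with label $j$. By the Chernoff bound, fewer than $n$ are drawn with
probability at most $e^{-n/4}$. In an unending sequence of samples, the points with label
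$j$ are independent with mean $\mu_j$. By Theorem~\ref{thm:bern} for the vectors
$(v_i-\mu_j)/(2\sqrt\eta)$, the mean of the first $n$ is farther than $\eps/4$ from $\mu_j$
with probability at most $2e^{-n/(140R^2)}$. The total failure probability is at most
$\beta$.
\end{proof}

The second rule needs fewer samples when $d<R^2$. It estimates all clusters of the layer at
once, and on average it reads only $\Ot(\sqrt d)$ entries per sampler call.

\begin{lemma}[Update by phase estimation]\label{lem:phase}
Let $J$ be a layer of width $u$, and let $\sigma^2$ be a known upper bound on
$\E\norm{v_i-\mu_j}^2$ under its sampler. The value $\sigma^2=\eta$ is always valid. Put
$R_\sigma=1+\sigma/\eps$. With high probability one can compute vectors within $\eps/2$ of
$\mu_j$ for all $j\in J$, using $\Ot(u\sqrt dR_\sigma)$ sampler calls and $\Ot(udR_\sigma)$
additional time with random access gates. Alternatively, the additional access to the data
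can be limited to $\Ot(u\sqrt dR_\sigma)$ row queries.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:phase}}

We improve guesses $a_j$ for the means $\mu_j$ by repeatedly estimating their residuals.

\begin{lemma}[Residual estimation]\label{lem:grad}
Let vectors $a_j$, $j\in J$, be stored in QRAM. For a sampled pair $(i,j)$ put $z=v_i-a_j$,
and suppose $\E\norm z^2\le s^2$ for a known $s$. Let $G$ be the matrix with rows
$G_j=p_j(\mu_j-a_j)$. For $0<\gamma\le s$, all entries of $G$ can be estimated within
$\gamma$ with high probability, using $\Ot(s/\gamma)$ sampler calls and
$\Ot(|J|d+\sqrt d\,s/\gamma)$ additional time with random access gates. Alternatively, the
additional access to the data can be limited to $\Ot(s/\gamma)$ row queries.
\end{lemma}
\begin{proof}
Put $\lambda=4/\gamma$ and $\xi=\gamma/600$, and let $M$ be the least power of two larger
than $2(\lambda s+4)$. Prepare the uniform superposition over the $|J|\times d$ matrices $X$
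with entries in the grid $\{(y+\frac12)/M-\frac12:0\le y<M\}$. This takes time $\Ot(|J|d)$.
Writing $x_j$ for the rows of $X$, define
\[
f(X)=\sum_{j\in J}\ip{x_j}{G_j}=\E\ip{x_j}{z}.
\]
The entries of a uniform $X$ are independent, have mean zero and lie in
$[-\frac12,\frac12]$. So the average over $X$ of $\E\ip{x_j}{z}^2$ is at most $s^2/4$. Call
$X$ \emph{good} if $\E\ip{x_j}{z}^2\le(50s)^2$. By Markov's inequality, all but a fraction
$10^{-4}$ of the matrices are good.

\emph{Evaluating $f$.} Given $X,i,j$, choose $l\in[d]$ uniformly and output
$d\,x_{jl}z_l$. This takes time $\Ot(1)$, using random access gates to read $x_{jl}$. The
output has mean $\ip{x_j}{z}$ and second moment at most $d\norm z^2$. For each integer
$h\ge0$, Lemma~\ref{lem:mean}(1) with $T=2^h\sqrt d$ therefore gives, in time
$\Ot(2^h\sqrt d)$, a number $Y_h$ with
\[
|Y_h-\ip{x_j}{z}|\le2^{-h}\norm z .
\]
Define $Z_0=Y_0$ and $Z_h=Y_h-Y_{h-1}$ for $h\ge1$, where both terms are computed from the
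same sampled pair. One sample of $Z_h$ costs one sampler call and $\Ot(2^h\sqrt d)$
additional time. For good $X$ we have $\sqrt{\E Z_0^2}\le51s$, and
$\sqrt{\E Z_h^2}\le3\cdot2^{-h}s$ for $h\ge1$. With $H=\lceil\log_2(2s/\xi)\rceil$,
\[
\Big|\sum_{h=0}^H\E Z_h-f(X)\Big|=|\E Y_H-f(X)|\le2^{-H}s\le\xi/2 .
\]
Estimate each $\E Z_h$ by Lemma~\ref{lem:mean}(1) with
$T_h=\lceil102(H+1)2^{-h}s/\xi\rceil$. For good $X$ each error is at most $\xi/(2H+2)$, so
the sum $\tilde f$ of the estimates is within $\xi$ of $f(X)$. The number of sampler calls
is $\Ot(\sum_hT_h)=\Ot(s/\gamma)$. The additional time is
$\Ot(\sum_hT_h2^h\sqrt d)=\Ot(\sqrt d\,s/\gamma)$. The register $X$ is a read-only input
throughout, so the reflections inside amplitude estimation do not act on it. With row
queries, we instead compute $\ip{x_j}{z}$ exactly and use a single level.

\emph{Recovering $G$.} Compute $\tilde f$, apply the phase
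$e^{2\pi\mathrm i\lambda\tilde f}$, and uncompute. For good $X$, the work registers end
within $2\pi\lambda\xi<0.042$ of $e^{2\pi\mathrm i\lambda f(X)}\ket0$. The whole state is
thus within $(0.042^2+4\cdot10^{-4})^{1/2}<1/20$ of the state with exact phases. Up to a
global phase, that state is
\[
\bigotimes_{j,l}\frac1{\sqrt M}\sum_{y=0}^{M-1}e^{2\pi\mathrm i\lambda G_{jl}y/M}\ket y .
\]
Measure each register in the Fourier basis, read the outcome in $(-M/2,M/2]$ and divide it
by $\lambda$. Since $|G_{jl}|\le\E\norm z\le s$, the choice of $M$ excludes wraparound. By
Theorem~\ref{thm:tools}(3), each entry is estimated within $\gamma$ with probability at
least $5/6-1/20>3/4$. Entrywise medians of $\Ot(1)$ repetitions are all correct with high
probability.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:phase}]
From $\Ot(u)$ measured samples, obtain $\hat p_j$ with $|p_j/\hat p_j-1|\le1/4$ for all
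$j\in J$. We maintain vectors with $\norm{a_j-\mu_j}\le\rho$, starting from $a_j=0$ and
$\rho=\sqrt\eta$. Since
\[
\E\norm{v_i-a_j}^2=\E\norm{v_i-\mu_j}^2+\sum_{j\in J}p_j\norm{\mu_j-a_j}^2
\le(\sigma+\rho)^2,
\]
we can apply Lemma~\ref{lem:grad} with $s=\sigma+\rho$ and $\gamma=\rho/(480u\sqrt d)$. The
estimate satisfies $\norm{\hat G_j-G_j}\le p_j\rho/10\le\hat p_j\rho/8$. Hence
$a'_j=a_j+\hat G_j/\hat p_j$ obeys
\[
\norm{a'_j-\mu_j}\le\Big|1-\frac{p_j}{\hat p_j}\Big|\rho+\frac\rho8\le\frac{3\rho}8 .
\]
After rounding $a'_j$ to within $\rho/8$, we may halve $\rho$. We stop when
$\rho\le\eps/2$. There are $O(\log(2R))$ rounds, and in each of them
$s/\gamma=O(u\sqrt dR_\sigma)$.
\end{proof}

\subsection{Step 4: Centroid readout}

Once a cluster is represented by a list, its mean can be read without computing any labels.

\begin{lemma}[Readout]\label{lem:read}
The mean of a list of rows stored in QRAM can be computed within $\eps/2$, with high
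probability, in time $\Ot(dR)$.
\end{lemma}
\begin{proof}
For each $l\in[d]$, apply Lemma~\ref{lem:mean}(1) with $T=2R$ to the entry $v_{al}$, where
$a$ is uniform in the list. The squared errors add up to at most
$\sum_l\E v_{al}^2/T^2\le\eta/T^2=\eps^2/4$.
\end{proof}

\section{Analysis}

We now state the two main theorems. Neither makes any assumption on the cluster sizes. Both
the correctness and the cost bounds hold with high probability.

\begin{theorem}[A complete run]\label{thm:run}
Let $V$ be stored in QRAM, let $\tau>0$, and let $c^0$ be the initial centroids.
Algorithm~\ref{alg} with rule 3a outputs the last term of a run $c^0,c^1,\dots,c^t$ of
$(\eps,\tau)$-$k$-means in time
\[
\Ot\Big(\sqrt k\,R^2S\sum_{r=0}^{t-1}K_r+kdR\Big),
\]
where $K_r$ is the imbalance for the centroids $c^r$. It uses no random access gates.
\end{theorem}

\begin{theorem}[One iteration]\label{thm:one}
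Let $V$ be stored in QRAM and let $\tau\ge0$. One iteration of $(\eps,\tau)$-$k$-means with
explicit input and output can be performed within any one of the following bounds:
\begin{enumerate}
\item time $\Ot(kdR+K\sqrt k\,\Lambda\min\{S,d\})$, using random access gates only if $d<R^2$;
\item $\Ot(kdR+K\Lambda\min\{\sqrt kS,d\})$ queries;
\item $\Ot(K\Lambda)$ row queries.
\end{enumerate}
\end{theorem}

For both theorems we run Step 2 with $n_0=\max\{n_*,3\ln(2k/\beta)\}=\Ot(\Lambda)$, where
$\beta$ is small enough for a union bound over all iterations and layers. For
Theorem~\ref{thm:one} we use rule 3a if $d\ge R^2$ and rule 3b otherwise.

\subsection{Error analysis}

Fix an iteration. Apply Lemma~\ref{lem:round} to the labeler $P'$ of Step 2, and let $\ell$
be the resulting labeling. It is admissible, because it uses only labels of positive
probability. We compare the new centroids with the means of its clusters.

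For $j\in U$, all $P'_{ij}$ are $0$ or $1$, so the cluster $\ell^{-1}(j)$ is exactly the
list found in Step 2. Step 3 therefore represents its mean exactly, also when it is empty.

For $j\notin U$, the weight is at least $n_*$, so the mean of $\ell^{-1}(j)$ is within
$\eps/4$ of $\mu_j$. Rule 3a then gives an implicit centroid within $\eps/2$ of this mean,
and rule 3b gives an explicit one within $3\eps/4$.

The centroids held after Step 3 are thus a valid outcome of the iteration. They remain valid
after a readout, which moves each implicit centroid by at most $\eps/2$. In
Theorem~\ref{thm:run}, we take $c^1,\dots,c^{t-1}$ to be the implicit centroids and $c^t$ to
be the output. Implicit centroids are averages of rows, so their norm is at most
$\sqrt\eta$, as Step 1 requires. Explicit outputs can be projected onto the ball of that
radius without increasing their error.

\subsection{Runtime analysis}

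Step 2 makes $\Ot(K\Lambda)$ calls to the labeler. In a layer of width $u$, a sampler call
makes $\Ot(K/u)$ calls to the labeler, and there are $O(\log N)$ layers. Rule 3a therefore
makes $\Ot(KR^2)$ calls in total, and these dominate its time. Rule 3b makes
$\Ot(K\sqrt dR)$ calls and takes $\Ot(kdR)$ additional time. Storing the initial centroids
and performing Step 4 take time $\Ot(kdR)$.

For Theorem~\ref{thm:run}, each call costs $\Ot(\sqrt kS)$ and Step 4 is performed once.
For Theorem~\ref{thm:one}, there are $\Ot(K\Lambda)$ calls, and choosing the cheaper labeler
of Lemma~\ref{lem:label} gives (1) and (2). For (3), use the exact labeler and the row
version of Lemma~\ref{lem:phase}. The lists have total length $\Ot(k\Lambda)$, so we can
replace Step 4 by averaging them directly. This proves both theorems. Result 1 is
Theorem~\ref{thm:run} with $R=3\sqrt\eta/\delta$ and $S=\eta/\delta$. \qed

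\medskip
We add two remarks. First, the usual stopping test does not require a readout. Expanding
$\norm{c_j^{r+1}-c_j^r}^2$ into inner products as in Lemma~\ref{lem:label}, we can estimate
it within $\eps^2$ in time $\Ot(R^2)$. This gives the displacement of every centroid within
$\eps$, at no extra asymptotic cost.

Second, rule 3b retains the variance dependence of \cite{Chen}. Suppose that the labels are
exact, that all clusters have at least $\alpha N/k$ points for a known constant $\alpha$,
and that $\sigma^2$ is a known bound on $\phi=\frac1N\sum_i\norm{v_i-\mu_{\ell(i)}}^2$. Then
$[k]$ is already a layer of width $k/\alpha$, and neither Step 2 nor rounding is needed.
Lemma~\ref{lem:phase} performs the iteration with $\Ot(k\sqrt d(1+\sigma/\eps))$ row
queries. If reads of centroids are also counted, the factor $k$ becomes $k^{1.5}$. The
corresponding factor in \cite{Chen} is $k^{2.5}$.

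\section{Lower bounds}

The first term of the next theorem is the bound of \cite{CDLT}, which we rederive in our
setting. The second term accounts for the cost of discovering the labels.

\begin{theorem}\label{thm:lower}
There is a constant $C$ such that the following holds. Let $k\ge2$, $d\ge C\log k$,
$R\ge33$, $0\le\tau\le\eta/4$ and $K\ge2k$. For infinitely many $N$, every quantum algorithm
that performs an iteration of $(\eps,\tau)$-$k$-means with explicit output, with probability
at least $2/3$ on all inputs of imbalance at most $K$, makes
\[
\Omega\big(kdR+K\Lambda\min\{S,d\}\big)
\]
queries. With row queries, the bound is $\Omega(K\Lambda)$.
\end{theorem}

We reduce from the following problem. Let $n$ and $h$ be odd and let $g\ge1$. A
\emph{string} is an element of $\{\pm1\}^h$ with sum $\pm1$, and it is positive if the sum
is $+1$. A \emph{block} consists of $g$ strings of which at most one is positive, and it is
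positive if one is. An \emph{array} consists of $n$ blocks of which $(n+F)/2$ are positive,
where $F\in\{\pm1\}$ is called its \emph{value}.

\begin{lemma}\label{lem:adv}
Suppose that an algorithm queries the signs of $M$ arrays and, with probability at least
$2/3$, outputs $M$ values of which at least $9M/10$ are correct. Then it makes
$\Omega(Mnh\sqrt g)$ queries.
\end{lemma}
\begin{proof}
Join an array of value $-1$ to an array of value $+1$ if they differ in exactly one sign.
In this bipartite graph, arrays of value $+1$ have degree $D_+=(n+1)(h+1)/4$ and arrays of
value $-1$ have degree $D_-=gD_+$.

Let $\nu$ be the distribution in which the $M$ arrays are independent, each having a uniform
value and being uniform given that value. Draw a pair of inputs $(x,y)$ as follows. Choose
$r\in[M]$ and an edge uniformly. Let array $r$ of $x$ be the negative end of the edge and
array $r$ of $y$ its positive end. Draw the other arrays as in $\nu$, the same for $x$ and
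$y$. Then $(x,r)$ is distributed as an input from $\nu$ with a uniform index, conditioned on
array $r$ having value $-1$. This event has probability $1/2$. The same holds for $(y,r)$
with value $+1$.

Let $\psi_x$ be the state of the algorithm on input $x$, and put
$W=\E|\ip{\psi_x}{\psi_y}|$. Initially $W=1$. Let $e$ be the position where $x$ and $y$
differ, and let $\Pi_e$ project onto querying $e$. Given $(x,r)$, the position $e$ is
uniform among $D_-$ positions of array $r$. As $\sum_e\norm{\Pi_e\psi_x}^2\le1$, it follows
that $\E\norm{\Pi_e\psi_x}^2\le2/(MD_-)$. Likewise $\E\norm{\Pi_e\psi_y}^2\le2/(MD_+)$. By
Cauchy--Schwarz, one query changes $W$ by at most
\[
2\,\E\big[\norm{\Pi_e\psi_x}\norm{\Pi_e\psi_y}\big]\le\frac4{M\sqrt{D_-D_+}} .
\]

At the end, let $b_x$ and $b_y$ be the probabilities that output $r$ is wrong on $x$ and on
$y$, and put $b=(b_x+b_y)/2$. The correct answers differ, so
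\[
|\ip{\psi_x}{\psi_y}|\le\sqrt{b_x(1-b_y)}+\sqrt{b_y(1-b_x)}\le2\sqrt{b(1-b)} .
\]
Now $\E b$ is the expected fraction of wrong outputs under $\nu$, which is at most
$\frac13+\frac23\cdot\frac1{10}=\frac25$. By concavity, the final value of $W$ is at most
$2\sqrt{6/25}<0.98$. The number of queries is therefore $\Omega(M\sqrt{D_-D_+})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $d_1=\lfloor d/3\rfloor$. We write vectors in three parts of $d_1$ coordinates each,
padded with zeros where necessary. If $C$ is large enough, the Gilbert--Varshamov bound
gives $k$ sign vectors of length $d_1$ at pairwise Hamming distance at least $d_1/4$.
Scaling them, we obtain $u_1,\dots,u_k$ with $\norm{u_a}^2=\eta/3$ and
$\norm{u_a-u_{a'}}^2\ge\eta/3>\tau$ for $a\ne a'$.

We construct one family of inputs for each term of the bound. In each family the centroids
are fixed, all points have squared norm $\eta$, and only the signs of the entries vary.
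Every cell of the structure of Theorem~\ref{thm:qram} then depends on at most one unknown
sign, so a query can be simulated with $O(1)$ sign queries.

\emph{The first term.} Let $n$ be the largest odd integer at most $R/4$, and let $g=h=1$, so
that an array consists of $n$ signs with sum $F$. For $a\in[k]$, take the centroid
$(u_a,0,0)$ and $n$ points of the form $(u_a,\sqrt{2\eta/(3d_1)}\,y,0)$ with
$y\in\{\pm1\}^{d_1}$. In each of the $d_1$ coordinates of $y$, the signs of these $n$ points
form an array. The only admissible label for these points is $a$, and the imbalance is at
most $k$.

Each coordinate in the second part of a cluster mean equals $F\theta$, where $F$ is the
value of the corresponding array and $\theta=\sqrt{2\eta/(3d_1)}/n$. A vector within $\eps$
of this mean fails to have the right sign in at most
$\eps^2/\theta^2=3d_1n^2/(2R^2)<d_1/10$ of these coordinates. Lemma~\ref{lem:adv} with
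$M=kd_1$ gives the bound $\Omega(kdR)$.

\emph{The second term.} Put $m=\min\{d_1,\lfloor(R/33)^2\rfloor\}$ and
$g=\lfloor K^2/(3k^2)\rfloor$. Let $n$ be the largest odd integer at most $R/(11\sqrt m)$,
and let $h$ be the largest odd integer at most $\min\{d_1,S\}$. Then $n\ge3$, $g\ge1$ and
$mn=\Omega(\sqrt mR)=\Omega(\Lambda)$.

Put $\zeta=\sqrt{\eta/(3h)}$, and let $\mathbf 1\in\RR^h$ be the all-ones vector. For
$a\le\lfloor k/2\rfloor$, take the two centroids $c_{a,\pm}=(u_a,\pm\zeta\mathbf 1,0)$. For
each such $a$ and each $r\in[m]$, take one array, and include the point
\[
\big(u_a,\ \zeta y,\ \sqrt{\eta/3}\,e_r\big)
\]
for each of its $gn$ strings $y$. Include also $(n-1)/2$ copies of the point
$(u_a,\zeta y_0,-\sqrt{\eta/3}\,e_r)$, where $y_0$ is a fixed positive string. If $k$ is
odd, add the centroid $(u_k,\zeta\mathbf 1,0)$ and $mn$ copies of the point
$(u_k,\zeta y_0,\sqrt{\eta/3}\,e_1)$.

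For a point $v$ with first part $u_a$ and string $y$,
\[
\norm{v-c_{a,-}}^2-\norm{v-c_{a,+}}^2=4\zeta^2\sum_ly_l=\pm\frac{4\eta}{3h},
\]
and $4\eta/(3h)>\tau$. A centroid with a different first part is farther than the nearest
one by at least $\eta/3$ in squared distance. So the only admissible label is $(a,+)$ if $y$
is positive and $(a,-)$ otherwise. For odd $k$, the additional points form their own
cluster. Every cluster has at least $m(n-1)/2\ge mn/3$ points, and $N\le kgmn$. The squared
imbalance is therefore at most $3k^2g\le K^2$.

The cluster $(a,+)$ has at most $mn$ points. If the array $(a,r)$ has value $F$, then the
sum over this cluster of coordinate $r$ of the third part is
\[
\sqrt{\eta/3}\,\Big(\frac{n+F}2-\frac{n-1}2\Big)=\sqrt{\eta/3}\;\frac{1+F}2 .
\]
This coordinate of the mean is thus $0$ if $F=-1$, and at least $2\theta$ if $F=+1$, where
now $\theta=\sqrt{\eta/3}/(2mn)$. We decode by comparing the output with $\theta$. For each
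$a$, the number of wrong values is at most
$\eps^2/\theta^2=12m^2n^2/R^2\le12m/121<m/10$. Lemma~\ref{lem:adv} with
$M=\lfloor k/2\rfloor m$ gives
\[
\Omega(k\sqrt g\cdot mn\cdot h)=\Omega(K\Lambda\min\{S,d\}).
\]
For row queries take $h=1$, so that each row contains at most one unknown sign.

The larger of the two terms is at least half their sum. Finally, repeating every point the
same number of times preserves the means and the ratios $N/|C_j|$, which gives infinitely
many values of $N$.
\end{proof}

Comparing Theorems~\ref{thm:one} and \ref{thm:lower} gives the following.

\begin{corollary}
In the range of Theorem~\ref{thm:lower}, one iteration with explicit output has
\begin{enumerate}
\item query complexity $\widetilde\Theta(Kd\Lambda)$ when $\tau\le\eta/d$, in particular for
exact assignments;
\item row query complexity $\widetilde\Theta(K\Lambda)$;
\item time complexity $\widetilde\Theta(dR+K\Lambda\min\{S,d\})$ when $k$ is constant;
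\item time complexity $\widetilde\Theta(kdR)$ when $d\ge KRS/\sqrt k$.
\end{enumerate}
\end{corollary}

The lower bound also explains the exponent of $\delta$ in Result 1. Fix $k$, $K=2k$ and
$\eta=1$, and take $d=\lceil\delta^{-2+\gamma}\rceil$ with $0<\gamma<1$. As $\delta\to0$,
one iteration needs $\Omega(\delta^{-3+\gamma/2})$ queries, while
$d/\delta=O(\delta^{-3+\gamma})$. Since $\gamma$ can be arbitrarily small, no algorithm has
running time $\Ot(\delta^{-c}+d/\delta)$ with $c<3$, even for $t=1$.

\begin{thebibliography}{99}\small

\bibitem{Amb} A.~Ambainis. Quantum lower bounds by quantum arguments.
\emph{J. Comput. Syst. Sci.} 64(4), 2002.

\bibitem{AmbED} A.~Ambainis. Quantum walk algorithm for element distinctness.
\emph{SIAM J. Comput.} 37(1), 2007.

\bibitem{An} D.~An, N.~Linden, J.-P.~Liu, A.~Montanaro, C.~Shao, J.~Wang.
Quantum-accelerated multilevel Monte Carlo methods for stochastic differential equations in
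mathematical finance. \emph{Quantum} 5:481, 2021.

\bibitem{vA} J.~van Apeldoorn. Quantum probability oracles \& multidimensional amplitude
estimation. \emph{TQC}, 2021.

\bibitem{BF} J.~Beck, T.~Fiala. ``Integer-making'' theorems.
\emph{Discrete Appl. Math.} 3(1), 1981.

\bibitem{BHSW} J.~Blanchet, Y.~Hamoudi, M.~Szegedy, G.~Wang. Non-linear quantum Monte Carlo.
arXiv:2502.05094.

\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca, A.~Tapp. Quantum amplitude amplification
and estimation. \emph{Contemp. Math.} 305, 2002.

\bibitem{Chen} T.~Chen, A.~Ray, A.~Seshadri, D.~Herman, B.~Bach, P.~Deshpande, A.~Som,
N.~Kumar, M.~Pistoia. Provably faster randomized and quantum algorithms for $k$-means
clustering via uniform sampling. arXiv:2504.20982.

\bibitem{CDLT} A.~Cornelissen, J.~F.~Doriguello, A.~Luongo, E.~Tang. Do you know what
q-means? arXiv:2308.09701.

\bibitem{CHJ} A.~Cornelissen, Y.~Hamoudi, S.~Jerbi. Near-optimal quantum algorithms for
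multivariate mean estimation. \emph{STOC}, 2022.

\bibitem{DH} C.~D\"urr, P.~H{\o}yer. A quantum algorithm for finding the minimum.
arXiv:quant-ph/9607014.

\bibitem{Jaiswal} R.~Jaiswal. A quantum approximation scheme for $k$-means.
arXiv:2308.08167.

\bibitem{Jordan} S.~P.~Jordan. Fast quantum algorithm for numerical gradient estimation.
\emph{Phys. Rev. Lett.} 95:050501, 2005.

\bibitem{JS} B.~Jourdan, G.~Schwartzman. Mini-batch kernel $k$-means. arXiv:2410.05902.

\bibitem{KLLP} I.~Kerenidis, J.~Landman, A.~Luongo, A.~Prakash. q-means: A quantum algorithm
for unsupervised machine learning. \emph{NeurIPS}, 2019. Numbering as in arXiv:1812.03584.

\bibitem{KP} I.~Kerenidis, A.~Prakash. Quantum recommendation systems. \emph{ITCS}, 2017.

\bibitem{KO} R.~Kothari, R.~O'Donnell. Mean estimation when you have the source code; or,
quantum Monte Carlo methods. \emph{SODA}, 2023.

\bibitem{Larsen} K.~G.~Larsen. Constructive discrepancy minimization with hereditary L2
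guarantees. \emph{STACS}, 2019.

\bibitem{LMR} S.~Lloyd, M.~Mohseni, P.~Rebentrost. Quantum algorithms for supervised and
unsupervised machine learning. arXiv:1307.0411.

\bibitem{Montanaro} A.~Montanaro. Quantum speedup of Monte Carlo methods.
\emph{Proc. R. Soc. A} 471, 2015.

\bibitem{Pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach
spaces. \emph{Ann. Probab.} 22(4), 1994.

\bibitem{WKS} N.~Wiebe, A.~Kapoor, K.~Svore. Quantum algorithms for nearest-neighbor methods
for supervised and unsupervised learning. arXiv:1401.2142.

\bibitem{Xue} Y.~Xue, X.~Chen, T.~Li, S.~H.-C.~Jiang. Near-optimal quantum coreset
construction algorithms for clustering. \emph{ICML}, 2023.

\bibitem{YLC} T.~J.~Yoder, G.~H.~Low, I.~L.~Chuang. Fixed-point quantum search with an
optimal number of queries. \emph{Phys. Rev. Lett.} 113:210501, 2014.

\end{thebibliography}

\end{document}
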